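\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\labelindent\relax
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[ruled]{algorithm2e}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\g}{\boldsymbol{\gamma}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Z}{\mathcal{Z}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
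\allowdisplaybreaks

\title{\LARGE\bf On an Asymptotically Minimax Closed-Loop Controller for\\
Coevolving Actions and Opinions via Broadcast Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much broadcasting is needed to move $n$ agents with coevolving
actions and opinions from one consensus to the opposite one. Suppose that
every agent updates at least once every $T$ steps, and that permanently
targeting a given set of $k$ agents would achieve the goal. For a known
network, we design a state feedback that achieves the goal, switches off
within $nT$ steps, and spends a total effort of at most $T(\Phi+n)$, where
$\Phi=nk-k^2/2+\sqrt2\,(n-k)^{3/2}$. The bound does not depend on the weights
or on the agents' parameters. The controller briefly supports each new adopter
and occasionally sends a pulse to the whole population. Then, we prove that,
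in the worst case over networks and activation sequences, no deterministic
causal law saves more than $11nT$ on this bound, even with graded inputs. In
the same worst-case sense, laws that only release agents need an effort of
order $Tn^2$, and laws confined to a minimum target set admit no bound in terms
of $n$, $k$ and $T$ when $k\le n-5$.
\end{abstract}

\section{Introduction}\label{sec:intro}

People do not always act on their opinions, and social pressure can keep a
community attached to a behavior that few of its members
support~\cite{centola}. The coevolutionary model of~\cite{zino,aghbolagh}
describes this situation by giving each individual a binary action and a
continuous opinion, which are revised together. A campaign that promotes a new
behavior must then deal with two time scales: an action switches at once,
whereas the opinions that sustain it may take very long to form.

The control of this model has mostly been approached through the choice of a
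small, fixed set of agents. Following work on supermodular
games~\cite{como}, Raineri, Ye and Zino studied committed minorities
in~\cite{tcns}. In~\cite{source}, they replaced commitment with information
broadcast to a target set, and proposed a feedback law that starts from a
minimum target set and releases its members one by one. Their main
result~\cite[Theorem~2]{source} asserts that this law reaches the desired
consensus, costs no more than the constant input, and eventually switches off.
To our knowledge, this is the strongest statement available for the model. It
gives no bound on the effort or on the switch-off time, and it leaves open
whether adding new targets or grading the input can help. Moreover, the
release test on which it rests can fail, as we show on a three-node network in
Section~\ref{sec:examples}. Our proofs therefore do not use the results
of~\cite{source}.

Here, we determine the effort that the problem requires in the worst case. The
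idea is to avoid waiting for opinions to settle. An agent who would adopt the
new action after the transient adopts it at its next update if it is targeted.
Such agents must be kept in the target set for a while, but one broadcast to
the whole population lifts every opinion to at least its equilibrium value and
frees all of them. Balancing the two costs gives a pulse roughly every
$\sqrt{2n}$ adoptions.

Related ideas appear in other settings. The benefit of timing is known for
synchronous threshold models~\cite{soltani} and for evolutionary
dynamics~\cite{fast}, and pulses have been used to switch bistable monotone
systems~\cite{sootla}. Our alternation of cheap and expensive phases resembles
the pebbling strategy of Alwen and Blocki~\cite{alwen}, and the balance between
them is the classical square-root rule for lot sizes~\cite{harris}. Our lower
bound borrows the idea of recontamination from graph searching~\cite{parsons}.

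Our contribution is threefold. Let $T$ bound the time between two updates of
an agent, and let a set of $k$ agents be given whose permanent targeting
achieves the goal. First, we design a memoryless state feedback, computable in
polynomial time from the model, that succeeds and stops within $nT$ steps with
effort at most $T(\Phi(n,k)+n)$, where
\begin{equation}\label{eq:Phi}
\Phi(n,k):=nk-\tfrac12k^2+\sqrt2\,(n-k)^{3/2}
\end{equation}
(Theorem~\ref{th:upper}). With a delayed start, it also costs no more than the
constant input over every horizon (Corollary~\ref{cor:constant}). Second, we
construct networks on which every deterministic causal law that always
succeeds, even with graded inputs, can be forced to spend $T(\Phi(n,k)-10n)$
(Theorem~\ref{th:lower}). Hence, the minimax effort is $T(\Phi(n,k)+O(n))$.
Third, we show that adding targets is essential on these networks: laws that
only release agents can be forced to spend $T(n^2/2-6n)$ and, if $k\le n-5$,
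laws that stay inside the minimum target set can be made arbitrarily expensive.

\section{Model and Problem Statement}\label{sec:model}

\subsection{Coevolutionary Model with an External Input}

\textit{Players.} We use the model of~\cite{source}. Each node
$i\in\V=\{1,\dots,n\}$ has a state $\z_i=(x_i,y_i)$, made of an action
$x_i\in\{-1,+1\}$ and an opinion $y_i\in[-1,1]$, and two parameters
$\lambda_i,\beta_i\in(0,1]$. We write $\z=(\x,\y)$ for the state of the
population. All inequalities between vectors are entrywise. Actions are
observed through a row-stochastic matrix $A$, and opinions are exchanged
through a row-stochastic matrix $W$. By a \emph{network} we mean the data
$(A,W,\boldsymbol\lambda,\boldsymbol\beta)$.

\textit{Input.} A source sends a message $\iota(t)\in[-1,1]$ to node $i$ with
intensity $\gamma_i(t)\in[0,1]$. The information that reaches $i$ is
\begin{equation}\label{eq:mu}
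\mu_i=(1-\gamma_i)(W\y)_i+\gamma_i\iota ,
\end{equation}
and its incentive to play $+1$ is
\begin{equation}\label{eq:delta}
\delta_i=2\beta_i(1-\lambda_i)\mu_i+(1-\beta_i)(A\x)_i .
\end{equation}

\textit{Update process.} Step $t\ge0$ leads from time $t$ to time $t+1$. In
this step, the nodes of a set $\R(t)\subseteq\V$ are active, and the others
keep their states. An active node sets
\begin{subequations}\label{eq:update}
\begin{align}
x_i(t+1)&=\begin{cases}\operatorname{sign}\delta_i(t)&\text{if }\delta_i(t)\ne0,\\
x_i(t)&\text{if }\delta_i(t)=0,\end{cases}\\
y_i(t+1)&=(1-\lambda_i)\mu_i(t)+\lambda_ix_i(t+1).
\end{align}
\end{subequations}
This is the best-response rule of~\cite[Proposition~1]{source}, which we take
as the definition of the dynamics. We keep the two standing assumptions of
that paper.

\begin{assumption}\label{a:activation}
For some integer $T\ge1$, every node is active at least once in any $T$
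consecutive steps.
\end{assumption}

\begin{assumption}\label{a:model}
The matrices $A$ and $W$ are irreducible and $\x(0)=\y(0)=-\one$. The input is
binary, that is, $\g(t)\in\{0,1\}^n$ and $\iota(t)=1$.
\end{assumption}

A binary input is identified with its \emph{target set}
$\C(t)=\{i:\gamma_i(t)=1\}$. Our controllers use binary inputs. Our lower
bounds also hold for \emph{graded} inputs, meaning arbitrary
$\g(t)\in[0,1]^n$ and $\iota(t)\in[-1,1]$.

\subsection{Problem Statement}

A \emph{control law} is a deterministic rule that selects the input at step
$t$. It may use the network, $T$, $t$, the states up to time $t$, and the
activations before step $t$. It is \emph{successful} if, for every activation
sequence that satisfies Assumption~\ref{a:activation} with the given $T$, we
have $\x(t)=\one$ for all large $t$. This implies success with probability one,
as required in~\cite{source}, for any distribution over such sequences.

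\begin{definition}
The effort up to time $H$ is $J(H):=\sum_{t=0}^{H-1}\one^\top\g(t)$, and the
total effort is $J:=\lim_{H\to\infty}J(H)$.
\end{definition}

A set $\C$ is \emph{sufficient} if the constant input $\C(t)=\C$ is successful.
The empty set is not sufficient, since $(-\one,-\one)$ is an equilibrium
without input.

\begin{problem}\label{problem}
Given a sufficient set of $k$ nodes, design a successful law with small total
effort, and determine the minimax effort
\[
J^\star(n,k,T):=\sup_{\rm networks}\ \inf_{\rm laws}\ \sup_{\R}\ J .
\]
The three extrema range over the $n$-node networks with a sufficient set of
size $k$, the successful laws, and the activation sequences in
Assumption~\ref{a:activation}, respectively.
\end{problem}

\section{Constant Control Input Approach}\label{sec:constant}

Let $\delta_i(\z,\C)$ be the incentive at state $\z$ with target set $\C$, and
let $F_i(\z,\C)$ be the pair that node $i$ would select if active. Both depend
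on $\C$ only through whether $i\in\C$. We write $F=(F_i)_{i\in\V}$ and define
\[
\Z:=\{(\x,\y):\x=\one,\ \y\ge\zero\}.
\]

\begin{lemma}\label{lem:monotone}
The maps $\delta_i$ and $F$ are non-decreasing in $\z$ and in $\C$. Without
input and under Assumption~\ref{a:activation}, the set $\Z$ is invariant and
trajectories in it converge to $(\one,\one)$. Likewise, $-\Z$ is invariant and
trajectories in it converge to $(-\one,-\one)$.
\end{lemma}
\begin{proof}
Since $(W\y)_i\le1$, the quantity $\mu_i$ is non-decreasing in $\y$ and in
$\C$. The first claim follows from \eqref{eq:delta} and \eqref{eq:update}. In
$\Z$ we have $\mu_i\ge0$ and $\delta_i\ge0$. An active node thus keeps action
$+1$, and its new opinion is positive and within
$(1-\lambda_i)\|\one-\y\|_\infty$ of $1$. So $\|\one-\y\|_\infty$ never
increases, and it shrinks by a factor $1-\min_i\lambda_i$ or better every $T$
steps. The claim on $-\Z$ follows by symmetry.
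\end{proof}

Fix a set $\C$ with indicator vector $\g$. For $\Sc\subseteq\V$, let $\x^{\Sc}$
equal $+1$ on $\Sc$ and $-1$ elsewhere, and let $\hat\y(\Sc)$ solve
\begin{equation}\label{eq:yhat}
\hat y_i=(1-\lambda_i)\big[(1-\gamma_i)(W\hat\y)_i+\gamma_i\big]
+\lambda_ix_i^{\Sc},\quad i\in\V .
\end{equation}
The right-hand side is an order-preserving contraction of $[-1,1]^n$. Hence,
$\hat\y(\Sc)$ is unique and non-decreasing in $\Sc$, and $\hat\y(\V)=\one$. We
set $\hat\z(\Sc):=(\x^{\Sc},\hat\y(\Sc))$.

\begin{definition}
A \emph{cascade} of length $h$ for $\C$ is a chain
$\emptyset=\Sc_0\subsetneq\dots\subsetneq\Sc_h=\V$ such that
$\delta_i(\hat\z(\Sc_{s-1}),\C)>0$ for all $i\in\Sc_s$ and $1\le s\le h$.
\end{definition}

By monotonicity, it is enough to check the nodes of
$\Sc_s\setminus\Sc_{s-1}$, and every cascade can be refined to one of length
$n$. Monotonicity also shows that all nodes of $\Sc_s$ have a positive
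incentive at $\hat\z(\Sc_s)$. With \eqref{eq:yhat}, this gives
\begin{equation}\label{eq:sub}
F(\hat\z(\Sc_s),\C)\ge\hat\z(\Sc_s).
\end{equation}

The next result adapts the test in~\cite[Theorem~3]{tcns}
and~\cite[Algorithm~1]{source}. We prove it for completeness.

\begin{proposition}\label{prop:cascade}
Under Assumptions~\ref{a:activation}--\ref{a:model}, the following are
equivalent: (a) $\C$ is sufficient; (b) the constant input $\C$ reaches
$\x=\one$ for some activation sequence; (c) $\C$ has a cascade. In this case,
the constant input yields $\y(t)\to\one$, and a cascade can be found with
$O(n^3)$ arithmetic operations.
\end{proposition}
\begin{proof}
Clearly, (a) implies (b). Assume (b), and iterate
$\Sc_s=\{i:\delta_i(\hat\z(\Sc_{s-1}),\C)>0\}$ from $\Sc_0=\emptyset$. These
sets are nested, so they stabilize at some $\Sc$ within $n$ iterations. The
state $\hat\z(\Sc)$ is fixed by $F(\cdot,\C)$, so by Lemma~\ref{lem:monotone}
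it bounds every trajectory from above. Thus $\Sc=\V$, which gives (c). After
one matrix inversion, each iteration takes $O(n^2)$ operations.

Assume (c). The inequality $\z(t)\le F(\z(t),\C)$ holds at $t=0$. If it holds
at $t$, then $\z(t)\le\z(t+1)\le F(\z(t),\C)\le F(\z(t+1),\C)$. So $\z(t)$ is
non-decreasing, and $\x(t)$ is eventually equal to some $\x^{\Sc}$. Since every
node is active infinitely often, $\y(t)\to\hat\y(\Sc)$ and
$\delta_i(\hat\z(\Sc),\C)\le0$ for all $i\notin\Sc$. By induction on $s$, it
follows that $\Sc_s\subseteq\Sc$. Hence, $\Sc=\V$.
\end{proof}

\section{Closed-loop Input Approach}\label{sec:feedback}

\subsection{Tracking a Plan}

Instead of testing whether a node can be released, we fix a sequence of lower
bounds for the state. We then target the nodes that would otherwise miss the
next bound.

\begin{definition}
A \emph{plan} consists of states
$(-\one,-\one)=\z^0\le\z^1\le\dots\le\z^h$, with $\z^h\in\Z$, and sets
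$\C_1,\dots,\C_h$ such that
\begin{equation}\label{eq:plan}
F(\z^{s-1},\C_s)\ge\z^s,\qquad s=1,\dots,h .
\end{equation}
Its \emph{size} is $K:=\sum_{s=1}^h|\C_s|$.
\end{definition}

\begin{algorithm}[t]
\caption{Feedback tracking of a plan}\label{alg}
\KwData{$\z(t)$, the network, and $\z^0,\dots,\z^h$}
\KwResult{target set $\C(t)$}
\eIf{$\z(t)\in\Z$}{$\C(t)\gets\emptyset$\;}{
$s\gets$ largest index such that $\z(t)\ge\z^s$\;
$\C(t)\gets\{i:F_i(\z(t),\emptyset)\not\ge\z_i^{s+1}\}$\;}
\end{algorithm}

Algorithm~\ref{alg} is well defined, because $\z(t)\ge\z^0$ always holds and
$\z(t)\ge\z^h$ implies $\z(t)\in\Z$. It has no memory and does not use $T$.

\begin{proposition}\label{prop:tracking}
Under Assumption~\ref{a:activation} and from any initial state,
Algorithm~\ref{alg} yields $\z(t)\in\Z$ and $\g(t)=\zero$ for all $t\ge hT$.
Moreover, $\y(t)\to\one$ and $J\le TK$, and $\C(t)\subseteq\C_{s+1}$ whenever
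the algorithm selects the index $s$.
\end{proposition}
\begin{proof}
Let $s$ be selected at time $t$. By Lemma~\ref{lem:monotone} and
\eqref{eq:plan}, $F(\z(t),\C_{s+1})\ge\z^{s+1}$. For $i\notin\C_{s+1}$, this
reads $F_i(\z(t),\emptyset)\ge\z_i^{s+1}$, so $\C(t)\subseteq\C_{s+1}$.

Every active node now obtains a state that is at least $\z_i^{s+1}$. For a
targeted node this follows from $i\in\C_{s+1}$, and for an untargeted node from
the definition of $\C(t)$. Inactive nodes keep their states. Hence, the index
never decreases before $\Z$ is reached. If it equals $s$ during $T$ consecutive
steps, then all nodes have been active and the resulting state is at least
$\z^{s+1}$. So each index is used in at most $T$ steps, at a cost of at most
$|\C_{s+1}|$ per step. Once the state is in $\Z$, Lemma~\ref{lem:monotone}
applies.
\end{proof}

\subsection{Pulsed Plans}

Let $\Sc_0,\dots,\Sc_h$ be a cascade for $\C$. Choose a set of \emph{pulses}
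$\Pc\subseteq\{1,\dots,h\}$ with $h\in\Pc$. For $s\ge\min\Pc$, let $p(s)$ be the
largest pulse that does not exceed $s$. We define
\begin{equation}\label{eq:states}
\z^s:=\begin{cases}(\x^{\Sc_s},-\one)&\text{if }s<\min\Pc,\\
(\x^{\Sc_s},\hat\y(\Sc_{p(s)}))&\text{otherwise,}\end{cases}
\end{equation}
\begin{equation}\label{eq:sets}
\C_s:=\begin{cases}\Sc_s&\text{if }s<\min\Pc,\\
\V&\text{if }s\in\Pc,\\
\C\cup(\Sc_s\setminus\Sc_{p(s)})&\text{otherwise.}\end{cases}
\end{equation}
Thus, between two pulses, we pay only for $\C$ and for the nodes that have
adopted since the last pulse.

\begin{proposition}\label{prop:pulsed}
For every such $\Pc$, \eqref{eq:states} and \eqref{eq:sets} define a plan.
\end{proposition}
\begin{proof}
The states are non-decreasing, and $\z^h=(\one,\one)$. It remains to check
\eqref{eq:plan}. The incentive of a targeted node does not depend on opinions.
Hence, for $i\in\Sc_s\cap\C_s$,
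\begin{align*}
\delta_i(\z^{s-1},\C_s)&=\delta_i(\hat\z(\Sc_{s-1}),\V)\\
&\ge\delta_i(\hat\z(\Sc_{s-1}),\C)>0 ,
\end{align*}
so all these nodes select $+1$. This settles the case $s<\min\Pc$.

If $s\in\Pc$, the new action vector $\x^+$ is at least $\x^{\Sc_s}$. The new
opinion of each node is $1-\lambda_i+\lambda_ix_i^+$, which is at least
$\hat y_i(\Sc_s)$ by \eqref{eq:yhat}.

In the remaining case, $p:=p(s)=p(s-1)$. We have $\z^{s-1}\ge\hat\z(\Sc_p)$ and
$\C_s\supseteq\C$, so \eqref{eq:sub} gives
$F(\z^{s-1},\C_s)\ge\hat\z(\Sc_p)$. This provides the required opinions and the
actions on $\Sc_p$. The nodes of $\Sc_s\setminus\Sc_p$ are targeted, and so
they select $+1$.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{a:activation}--\ref{a:model} hold, and let $\C$ be a
sufficient set of $k$ nodes. From $\C$ and the network, one can compute with
$O(n^3)$ arithmetic operations a plan for which Algorithm~\ref{alg} is
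successful. For every activation sequence, $\y(t)\to\one$,
\[
\x(t)=\one\ \text{ and }\ \g(t)=\zero\quad\text{for all }t\ge nT,
\]
and
\begin{equation}\label{eq:upper}
J\le T\big(\Phi(n,k)+n\big).
\end{equation}
If $\C$ has a cascade of length $h$, there is also a plan that achieves the
same by time $hT$, with
\begin{equation}\label{eq:depth}
J\le T\big(kh+(n-k)(\sqrt{2h}+1)\big).
\end{equation}
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:tracking} and~\ref{prop:pulsed}, we only need to
choose the pulses and bound the size $K$. Put $m:=n-k$. Use
Proposition~\ref{prop:cascade} to find a cascade, and refine it so that
$|\Sc_s|=s$. The states in \eqref{eq:states} then take $O(n^3)$ operations to
compute. If $m=0$, the choice $\Pc=\{n\}$ gives $K=n(n+1)/2\le\Phi(n,n)+n$.

Otherwise, let $r:=\lceil\sqrt{2m}\rceil$. Split the indices $k+1,\dots,n$ into
$\lceil m/r\rceil$ consecutive batches of length at most $r$, and put a pulse
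at the end of each batch. For $s\le k$, we have $|\C_s|=s$. If $s$ is the
$a$-th index of its batch, then $|\C_s|\le k+a$ when $s$ is not a pulse, and
$|\C_s|=k+m$ when it is. So a batch of length $\ell\le r$ contributes at most
$k\ell+\ell(r-1)/2+m$. Therefore,
\begin{align*}
K&\le\frac{k(k+1)}2+km+\frac{m(r-1)}2+m\Big\lceil\frac mr\Big\rceil\\
&\le nk-\frac{k^2}2+\frac k2+\sqrt2\,m^{3/2}+m\ \le\ \Phi(n,k)+n .
\end{align*}

For \eqref{eq:depth}, use the given cascade and let
$r:=\lceil\sqrt{2h}\rceil$. Take as pulses $h$ and all indices in one residue
class modulo $r$. The nodes of $\C$ contribute at most $kh$ to $K$. Any other
node is counted at each pulse. Apart from pulses, it is counted only from the
index at which it enters the cascade until the next pulse. Averaged over the
$r$ residue classes, these two counts are at most $h/r+1$ and $(r-1)/2$. Their
sum is at most $\sqrt{2h}+1$, so some class gives \eqref{eq:depth}.
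\end{proof}

\begin{remark}
The set $\C$ need not be of minimum size. Suppose that some input, even a
graded one, reaches $\x=\one$. Then so does the constant input $\V$, because it
maximizes every $\mu_i$. By Proposition~\ref{prop:cascade}, $\V$ is sufficient.
Hence, whenever the goal can be achieved at all, it can be achieved with
$J\le Tn(n+1)/2$ and without any combinatorial search.
\end{remark}

We now compare with the constant input, whose effort is $J(H)=kH$. The
\emph{constant plan} has $\C_s=\C$ and $\z^s=F(\z^{s-1},\C)$. It ends at the
first index $\sigma$ with $\z^\sigma\in\Z$. By
Proposition~\ref{prop:cascade} and its proof, these states are non-decreasing
and $\sigma$ is finite. If all nodes are active at steps $T-1,2T-1,\dots$ and
none is active otherwise, the constant input enters $\Z$ exactly at time
$\sigma T$. So, even if it is stopped there, it can cost $Tk\sigma$.

\begin{corollary}\label{cor:constant}
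In the setting of Theorem~\ref{th:upper}, each of the following laws is
successful and switches off in finite time.
\begin{enumerate}[label=\roman*)]
\item Algorithm~\ref{alg} with the constant plan, which satisfies
$\C(t)\subseteq\C$ for all $t$.
\item Algorithm~\ref{alg} with the smaller of the constant plan and the plan
for \eqref{eq:upper}, which satisfies $J\le T\min\{k\sigma,\Phi(n,k)+n\}$.
\item The law for \eqref{eq:upper}, started after
$\lceil T(\Phi(n,k)+n)/k\rceil$ idle steps, which satisfies both
\eqref{eq:upper} and $J(H)\le kH$ for every $H$.
\end{enumerate}
\end{corollary}
\begin{proof}
Items i) and ii) follow from Proposition~\ref{prop:tracking}. In iii), the
state does not move during the idle steps, and $J(H)=0$ there. Afterwards,
$J(H)\le T(\Phi(n,k)+n)\le kH$.
\end{proof}

The law in iii) has all three properties asserted
in~\cite[Theorem~2]{source}, together with an explicit bound on the effort.

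\subsection{Worst-case Optimality}

The following result, proved in the Appendix, shows that \eqref{eq:upper} can
be improved only by $O(nT)$. It also measures the cost of never adding targets.

\begin{theorem}\label{th:lower}
Let $n\ge3$, $1\le k\le n-1$, $T\ge1$ and $B\ge2Tn^2$ be integers. There is a
network, with irreducible layers and no self-loops, whose unique minimum
sufficient set is $\C=\{1,\dots,k\}$ and which has the following property. For
every successful law, possibly with graded inputs, there is an activation
sequence satisfying Assumption~\ref{a:activation} on which
\begin{enumerate}[label=\roman*)]
\item $J\ge T(\Phi(n,k)-10n)$;
\item $J\ge T(n^2/2-6n)$, if $\g(t)$ is non-increasing in $t$;
\item $J\ge B/2$, if $k\le n-5$ and $\gamma_i(t)=0$ for all $i\notin\C$ and all
$t$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:minimax}
For all $n\ge3$, $1\le k\le n$ and $T\ge1$, with either binary or graded
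inputs,
\[
T\big(\Phi(n,k)-10n\big)\le J^\star(n,k,T)\le T\big(\Phi(n,k)+n\big).
\]
In particular, $J^\star=(1+O(n^{-1/2}))\,T\Phi(n,k)$, uniformly in $k$ and $T$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:upper} and~\ref{th:lower}. For $k=n$, use the network
built for $k=n-1$. There, $\V$ is sufficient too, and $\Phi(n,n-1)>\Phi(n,n)$.
The last claim follows from $\Phi(n,k)\ge n^{3/2}/4$, which is checked
separately for $k\le n/2$ and $k>n/2$.
\end{proof}

For $k=o(\sqrt n)$, the minimax effort is thus $(\sqrt2+o(1))Tn^{3/2}$. By item
ii), a law that only releases nodes loses a factor of order at least $\sqrt n$,
whatever its initial target set. The controller of~\cite{source}, initialized
at the minimum set, falls under item iii). For $k\le n-5$, it either fails on
some activation sequence or can be forced to spend $B/2$. Here $B$ can be
arbitrarily large with $n$, $k$ and $T$ fixed, while \eqref{eq:upper} does not
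change.

\section{Examples}\label{sec:examples}

\textit{Failure of the earlier release test.} At a revision time,
\cite[Algorithm~3]{source} tests a reduced input $\tilde\g$ using the opinions
\[
\tilde y_j=(1-\lambda_j)\big[(1-\tilde\gamma_j)\min\nolimits_\ell y_\ell
+\tilde\gamma_j\big]+\lambda_jx_j .
\]
When $\x=\one$, it releases a node if all the incentives computed from
$\tilde\y$ are positive. However, $\tilde y_j$ need not be a lower bound for the
opinion of a node that has yet to update.

Take $n=3$, $a_{21}=a_{32}=a_{13}=1$, $W=A^\top$, $\lambda_i=2/5$, $\beta_1=1$
and $\beta_2=\beta_3=1/5$. Nodes $2$ and $3$ copy the actions of nodes $1$ and
$2$, respectively, and $\delta_1=6\mu_1/5$. So $\{1\}$ is a sufficient set of
minimum size. Start from it, let the first revision time be $3$, and activate
one node per step in the periodic order $1,2,3,3,1,3,2,3$.

At time $3$, we have $\x=\one$ and $\y=(1,-1/5,1)$. Since $\tilde y_j=7/25$ for
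all $j$, node $1$ is released from step $4$ on. Step $3$ changes nothing. Steps
$4$ to $7$ give, in this order, $\z_1=(-1,-13/25)$, $\z_3=(+1,11/125)$,
$\z_2=(-1,-217/625)$ and $\z_3=(-1,-89/125)$. The state is now in $-\Z$ and the
input is off. By Lemma~\ref{lem:monotone}, the population returns to the
initial consensus. Hence, \cite[Theorem~2]{source} does not hold as stated. The
plan in the proof of Theorem~\ref{th:upper} succeeds on this network with
$J\le6T$.

\textit{Homogeneous populations.} Let $\lambda_i=\lambda$ and $\beta_i=\beta$
for all $i$. For $\C=\V$, all incentives at $\hat\z(\emptyset)$ equal
$2\beta(1-\lambda)-(1-\beta)$. So the goal can be achieved if and only if this
number is positive. In that case there is a cascade of length one, and the
corresponding plan gives $J\le nT$.

The simulations in~\cite[Table~I]{source} are of this type, with $n=200$ and
independent activations of probability $0.4$. By the proof of
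Proposition~\ref{prop:tracking}, our input is off once every node has been
active. Its expected effort on any of those networks is therefore at most
\[
200\sum\nolimits_{t\ge0}\min\{1,\,200\cdot0.6^t\}<2600 .
\]
The feedback efforts reported in that table range from $3314$ to $4660$.

\section{Conclusion}\label{sec:conclusion}

We determined, up to an additive $O(nT)$, the worst-case effort needed to
reverse a consensus by broadcasting, and we gave a state feedback that attains
it to the same accuracy. In this worst case, adding targets over time is
essential, whereas grading the input saves at most $O(nT)$. Two questions
remain. First, our optimality is in the minimax sense, and the controller need
not be optimal on a given network. Second, the networks in
Theorem~\ref{th:lower} have a directed influence layer and very small, widely
spread parameters $\lambda_i$. The minimax effort for undirected networks, or
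for parameters bounded away from zero, may be smaller.

\appendix

We prove Theorem~\ref{th:lower}. In the network below, nodes adopt in a fixed
order, and each one needs the population's opinions to be much closer to $1$
than its predecessor did. A suitable activation sequence then forces any law
either to keep targeting the recent adopters or to target almost everyone for
$T$ consecutive steps.

\textit{The network.} Put $m:=n-k$, $\kappa:=1/(2n^2)$ and
$\varepsilon:=\kappa^{B+2}$, so that
\begin{equation}\label{eq:eps}
2n\varepsilon<\kappa^{B+1}\le\kappa<1/(2n).
\end{equation}
Let $w_{ij}=1/(n-1)$ for all $i\ne j$. For $j<n$, let $a_{jl}=1/(2n)$ for all
$l<j$, and $a_{jn}=1-(j-1)/(2n)$. Let $a_{n,n-1}=1$. All other entries are
zero. Both matrices are stochastic and irreducible. Set
$\lambda_j:=\varepsilon^j$ for all $j$, and
\[
\theta_j:=\begin{cases}2n\varepsilon^{n+1}&\text{if }j\le k,\\
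2n\varepsilon^j&\text{if }k<j<n.\end{cases}
\]
As $\beta_j$ ranges over $(0,1)$, the ratio
$\rho_j:=2\beta_j(1-\lambda_j)/(1-\beta_j)$ takes all positive values. Choose
$\beta_j$ so that
\[
\rho_j=\frac{n-j+1}{n(1-\theta_j)}\quad\text{for }j<n,\qquad\rho_n=\frac12 .
\]
Then node $n$, when active, copies the action of node $n-1$, whatever the
input.

Write $d_i:=1-y_i$, $D:=\max_id_i$ and $e_i:=1-\mu_i\ge0$. An active node
obtains
\begin{equation}\label{eq:d}
d_i(t+1)=(1-\lambda_i)e_i(t)+\lambda_i\big(1-x_i(t+1)\big).
\end{equation}
Hence, at all times,
\begin{equation}\label{eq:source}
x_i(t)=-1\ \Longrightarrow\ d_i(t)\ge2\varepsilon^i .
\end{equation}
We call node $i$ \emph{covered} at step $t$ if $\gamma_i(t)>1-1/n$. For a
binary input, this means that $i$ is targeted. By \eqref{eq:mu}, an uncovered
node $i$ satisfies
\begin{equation}\label{eq:spread}
e_i\ge d_l/n^2=2\kappa d_l\quad\text{for all }l\ne i .
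\end{equation}

\begin{lemma}\label{lem:network}
Suppose that $x_n(t)=-1$. An active node $j<n$ selects $+1$ only if
$e_j(t)\le\theta_j$ and $x_l(t)=+1$ for all $l<j$. In particular, an active
uncovered node $j\le k$ selects $-1$. Moreover, $\C=\{1,\dots,k\}$ is the
unique minimum sufficient set.
\end{lemma}
\begin{proof}
Let $v_j$ be the number of nodes $l<j$ with $x_l=-1$. Since $x_n=-1$, we have
$(A\x)_j=-1+(j-1-v_j)/n$. Therefore,
\begin{equation}\label{eq:threshold}
\frac{\delta_j}{1-\beta_j}=\rho_j(\theta_j-e_j)-\frac{v_j}n .
\end{equation}
By \eqref{eq:eps}, $\theta_j<1/(2n)$ and $\rho_j\le2$, so
$\rho_j\theta_j<1/n$. This proves the first claim. For an uncovered $j\le k$,
\eqref{eq:source} and \eqref{eq:spread} give
$e_j\ge4\kappa\varepsilon^n>\theta_j$, which proves the second.

Node $n$ can adopt $+1$ only after node $n-1$ has done so, and hence only after
all of $1,\dots,n-1$ have done so. Thus, every sufficient set contains $\C$.

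Conversely, we show that $\Sc_j=\{1,\dots,j\}$ is a cascade for $\C$. For
$j<n$, we have $v_j=0$ at $\hat\z(\Sc_{j-1})$, so by \eqref{eq:threshold} it is
enough to prove $e_j<\theta_j$. If $j\le k$, then $e_j=0$. If $k<j<n$, then
$d_1=0$, and \eqref{eq:yhat} gives
$d_i\le\frac{n-2}{n-1}D+2\varepsilon^j$ for all $i\ne1$. So
$e_j\le D\le2(n-1)\varepsilon^j<\theta_j$. Finally, node $n$ has a positive
incentive at $\hat\z(\Sc_{n-1})$.
\end{proof}

\textit{The activation sequence.} Fix a successful law. Let $t_0:=0$, let $t_j$
be the first time at which $x_j=+1$, and let $f(t)$ be the smallest $j$ with
$t_j>t$. The value $f(t)$ is determined by the trajectory up to time $t$. A
step $t<t_{n-1}$ is \emph{heavy} if at most four nodes are uncovered, and
\emph{light} otherwise. A node is \emph{due} at step $t\ge T-1$ if it was
inactive in the previous $T-1$ steps.

We build the sequence recursively, which is possible because the input at step
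$t$ does not depend on $\R(t)$. For $t<t_{n-1}$, the set $\R(t)$ consists of
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item all due nodes;
\item node $f(t)+1$;
\item node $f(t)$, if $x_l(t)=-1$ for some $l<f(t)$;
\item all uncovered nodes other than $f(t)$, if step $t$ is light.
\end{enumerate}
For $t\ge t_{n-1}$, let $\R(t)=\V$. Rule (R1) guarantees
Assumption~\ref{a:activation}, so $t_{n-1}$ is finite. We have $x_n(t)=-1$ for
$t\le t_{n-1}$, and Lemma~\ref{lem:network} gives $t_1<\dots<t_{n-1}$. We call
the steps $t_{j-1},\dots,t_j-1$, at which $f(t)=j$, \emph{stage} $j$. Below,
intervals denote sets of integers.

\begin{lemma}\label{lem:stages}
Each stage $1,\dots,n-1$ has at least $T$ steps. The intervals
$I_j:=[t_j-T-1,\,t_j-2]$, for $2\le j\le n-1$, are disjoint. If $t\in I_j$,
then $f(t)\in\{j-1,j\}$, and $x_l(t+1)=+1$ for all $l<j$.
\end{lemma}
\begin{proof}
At step $t_j-1$, node $j=f(t_j-1)$ is active and, by Lemma~\ref{lem:network},
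all nodes $l<j$ play $+1$. Only (R1) can have activated it. So $t_j\ge T$, and
node $j$ is inactive in $[t_j-T,t_j-2]$. If $j\ge2$, it was active at step
$t_{j-1}-1$ by (R2). Hence, $t_j-T\ge t_{j-1}$ for every $j$.

It follows that the steps in $[t_j-T,t_j-1]$ belong to stage $j$, and (R3) does
not apply at any of them. So all nodes $l<j$ play $+1$ at these times. The
remaining claims follow from $I_j\subseteq[t_{j-1}-1,t_j-2]$.
\end{proof}

Observe that $\Phi(n,k)=(n^2-m^2)/2+\sqrt2\,m^{3/2}\le n^2/2+27/8\le n^2$. If
node $1$ is covered in more than $B$ steps, then $J\ge B/2\ge Tn^2$, and all
three items of the theorem hold. \emph{From now on, we assume that node $1$ is
covered in at most $B$ steps.} A \emph{flush} is a run of $T$ consecutive heavy
steps.

\begin{lemma}\label{lem:persist}
Let $1\le p\le n-1$ and $t<t_{n-1}$. If no flush ends at a step in
$[t_p-1,t-1]$, then $D(t)\ge\kappa^B\varepsilon^p$.
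\end{lemma}
\begin{proof}
Let $b(v)$ be the number of steps before time $v$ at which node $1$ is covered.
We prove that $D(v)\ge\kappa^{b(v)}\varepsilon^p$ for all $v\le t$, by strong
induction. If $x_p(v)=-1$ or $x_1(v)=-1$, this follows from \eqref{eq:source}.
Otherwise, $v\ge t_p\ge T$, and the steps in $[v-T,v-1]$ do not form a flush.
Let $u$ be the last light step among them.

Choose $l$ with $d_l(u)=D(u)$. At least five nodes are uncovered at step $u$,
so one of them, say $i$, lies outside $\{l,f(u),f(u)+1,f(u)+2\}$. It is active
by (R4). Since $\lambda_i\le1/2$, \eqref{eq:d} and \eqref{eq:spread} give
$d_i(u+1)\ge\kappa D(u)$.

Node $i$ is inactive at every step $u'\in[u+1,v-1]$. Indeed, it is not due,
because $u'\le u+T-1$. Rule (R4) does not apply, because $u'$ is heavy. Rules
(R2) and (R3) do not select it, because $f(u')\in\{f(u),f(u)+1\}$ by
Lemma~\ref{lem:stages}. Hence, $D(v)\ge\kappa D(u)$.

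It remains to show that $b(v)\ge b(u)+1$. Suppose that node $1$ is uncovered
throughout $[u,v-1]$. At step $u$, either it is active by (R4), or $f(u)=1$ and
so $x_1(u)=-1$. By Lemma~\ref{lem:network}, it selects $-1$ whenever it is
active in this interval. In both cases $x_1(v)=-1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:hold}
Let $t\in I_j$ be a light step. Then all nodes $i\le\min\{k,j-2\}$ are covered.
If, moreover, no flush ends in $[t_p-1,t-1]$, where $1\le p\le n-1$, then at
most one of the nodes $p+1,\dots,j-2$ is uncovered.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:stages} and (R4), an uncovered node $i\le j-2$ is active and
selects $+1$. Lemma~\ref{lem:network} then gives $i>k$ and
$e_i(t)\le\theta_i$. This proves the first claim. For the second, fix $l$ with
$d_l(t)=D(t)$. If such a node $i$ satisfies $i>p$ and $i\ne l$, then
\eqref{eq:spread}, Lemma~\ref{lem:persist} and \eqref{eq:eps} give
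\[
e_i(t)\ge2\kappa^{B+1}\varepsilon^p>2n\varepsilon^{p+1}\ge\theta_i ,
\]
which is impossible. So only node $l$ can be uncovered.
\end{proof}

Let $N$ be the number of pairs $(i,t)$ such that $t<t_{n-1}$ and $i$ is covered
at step $t$. Then $J\ge(1-1/n)N$.

\textit{Proof of item i).} Call a stage \emph{flushed} if a flush ends in it.
Scan the stages in increasing order, and put a flushed stage $j$ into a set
$\Q$ unless $j-1\in\Q$. Every flushed stage then belongs to $\Q$ or immediately
follows an element of $\Q$. Two elements of $\Q$ are separated by a whole
stage, so by Lemma~\ref{lem:stages} their flushes are disjoint. Thus, there are
at least $T|\Q|$ heavy steps.

Let $r:=\max\{0,\lfloor\sqrt{2m}\rfloor-2\}$ and $\Delta:=r(r+1)/2$. If
$r\ge1$, then $m\ge(r+2)^2/2=\Delta+3r/2+2$. Hence, in all cases,
\begin{equation}\label{eq:r}
\Delta+r\le m,\qquad\Delta\le\max\{0,n-4\}.
\end{equation}
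For $k\le j\le n-1$, let $q_j$ be the largest element of $\Q\cup\{k\}$ that does
not exceed $j$, and let $\alpha_j:=j-q_j$. Define
\[
g_j:=\begin{cases}j-5&\text{if }1\le j<k,\\
k-5+\min\{\alpha_j,r\}&\text{if }k\le j\le n-1.\end{cases}
\]

We claim that at least $g_j$ nodes are covered at every light step $t\in I_j$.
If $j<k$, or if $j\ge k$ and $\alpha_j\le4$, then $g_j\le\min\{k,j-2\}$, and the
first part of Lemma~\ref{lem:hold} suffices. Otherwise, none of the stages
$q_j+2,\dots,j$ is flushed, and we apply that lemma with $p=q_j+2$. It shows
that $1,\dots,k$ are covered, and so are all but at most one of the
$\alpha_j-4$ nodes $q_j+3,\dots,j-2$. This proves the claim.

At a heavy step, at least $\max\{0,n-4\}$ nodes are covered. By \eqref{eq:r},
this number is at least $\Delta$, and it is at least $g_j+\Delta$ for every
$j$. The intervals $I_j$ are disjoint and have $T$ steps each, and $g_1<0$.
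Summing over all steps, we obtain
\[
N\ge T\Big(\sum\nolimits_{j=1}^{n-1}g_j+\Delta|\Q|\Big).
\]
The $m$ numbers $\alpha_k,\dots,\alpha_{n-1}$ form at most $|\Q|+1$ runs of the
form $0,1,2,\dots$. In each run, the terms $r-\min\{\alpha_j,r\}$ add up to at
most $\Delta$. Hence,
\[
\sum\nolimits_{j=k}^{n-1}\min\{\alpha_j,r\}\ge mr-(|\Q|+1)\Delta .
\]
Also, $\sum_{j=1}^{n-1}\min\{j,k\}=nk-k^2/2-k/2$. Using $r\ge\sqrt{2m}-3$ and
$\Delta\le m$, we conclude that
\[
N/T\ge\Phi(n,k)-k/2-5n-4m\ge\Phi(n,k)-9n .
\]
Since $\Phi(n,k)\le n^2$, this gives $J\ge T(\Phi(n,k)-10n)$.

\textit{Proof of item ii).} We may assume $n>12$, since otherwise the bound is
not positive. The set of covered nodes is non-increasing, so the heavy steps
form an initial segment. Let $p:=\lfloor n/2\rfloor$. If step $t_p-1$ is heavy,
then so are the first $pT$ steps, and $N\ge T(n-1)(n-4)/2$.

Otherwise, all steps from $t_p-1$ on are light, and no flush ends at any of
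them. Apply Lemma~\ref{lem:hold} at step $t_{n-1}-2\in I_{n-1}$. At least
$n-4-p\ge n/2-4$ nodes are covered at that step, and hence at all earlier
steps. These are $t_{n-1}-1\ge(n-2)T$ steps in total, so
$N\ge T(n-2)(n/2-4)$. In both cases $N\ge T(n^2/2-5n)$, and thus
$J\ge T(n^2/2-6n)$.

\textit{Proof of item iii).} The $m\ge5$ nodes outside $\C$ are never covered,
so all steps are light and there is no flush. Apply Lemma~\ref{lem:hold} with
$j=n-1$ and $p=k$. It shows that at most one of the $m-3\ge2$ nodes
$k+1,\dots,n-3$ is uncovered, a contradiction. Hence, node $1$ must be covered
in more than $B$ steps, and $J\ge B/2$. \qed

\begin{thebibliography}{99}

\bibitem{centola}
D.~Centola, R.~Willer, and M.~Macy, ``The emperor's dilemma: A computational
model of self-enforcing norms,'' \emph{Am. J. Sociol.}, vol.~110, no.~4,
pp.~1009--1040, 2005.

\bibitem{zino}
L.~Zino, M.~Ye, and M.~Cao, ``A two-layer model for coevolving opinion dynamics
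and collective decision-making in complex social systems,'' \emph{Chaos},
vol.~30, no.~8, p.~083107, 2020.

\bibitem{aghbolagh}
H.~D. Aghbolagh, M.~Ye, L.~Zino, Z.~Chen, and M.~Cao, ``Coevolutionary dynamics
of actions and opinions in social networks,'' \emph{IEEE Trans. Autom.
Control}, vol.~68, no.~12, pp.~7708--7723, 2023.

\bibitem{como}
G.~Como, S.~Durand, and F.~Fagnani, ``Optimal targeting in super-modular
games,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~12, pp.~6366--6380,
2022.

\bibitem{tcns}
R.~Raineri, M.~Ye, and L.~Zino, ``Controlling a social network of individuals
with coevolving actions and opinions,'' \emph{IEEE Trans. Control Netw. Syst.},
2026, arXiv:2504.06913.

\bibitem{source}
R.~Raineri, M.~Ye, and L.~Zino, ``On a closed-loop controller for the
coevolutionary model of actions and opinions via broadcasting information,''
arXiv:2609.22986, 2026.

\bibitem{soltani}
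H.~Soltani, A.~N. Zehmakan, and A.~B. Hushmandi, ``Minimum target sets in
non-progressive threshold models: When timing matters,'' arXiv:2307.09111,
2023.

\bibitem{fast}
L.~Zino, G.~Como, and F.~Fagnani, ``Fast spread in controlled evolutionary
dynamics,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~10, no.~3,
pp.~1555--1567, 2023.

\bibitem{sootla}
A.~Sootla, D.~Oyarz\'un, D.~Angeli, and G.-B. Stan, ``Shaping pulses to control
bistable biological systems,'' arXiv:1409.6150, 2014.

\bibitem{alwen}
J.~Alwen and J.~Blocki, ``Efficiently computing data-independent memory-hard
functions,'' in \emph{CRYPTO 2016}, LNCS vol.~9815, 2016, pp.~241--271.

\bibitem{harris}
F.~W. Harris, ``How many parts to make at once,'' \emph{Factory, The Magazine
of Management}, vol.~10, no.~2, pp.~135--136, 1913.

\bibitem{parsons}
T.~D. Parsons, ``Pursuit-evasion in a graph,'' in \emph{Theory and Applications
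of Graphs}, Lecture Notes in Math., vol.~642. Springer, 1978, pp.~426--441.

\end{thebibliography}
\end{document}
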